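\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Sharp Thresholds for Fair Orientations of Chores on Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study EF1 and EFX$_0$ orientations of multigraphs of chores. The vertices are agents with additive costs, the edges are chores, and a chore costs nothing to agents other than its endpoints. Hsu and King showed, using instances with two or three agents, that both existence problems are NP-complete even if the endpoints of every edge agree on its cost. We ask whether this hardness survives when there are more agents. It does not: with four or more agents, such instances can be solved in linear time. More generally, we determine exactly how much disagreement is needed for hardness. Suppose there are $n$ agents and the two costs of each edge are within a factor $\rho$ of each other. For $n\ge4$, the EF1 problem is solvable in polynomial time if $\rho\le n-2$ and is NP-complete for every $\rho>n-2$. For $n\ge 3$, the EFX$_0$ problem is solvable in polynomial time if $\rho\le\tau_n$ and is NP-complete for every $\rho>\tau_n$, where $\tau_3$ is the golden ratio and $\tau_n=\frac12\bigl(n-3+\sqrt{(n-1)^2+8}\bigr)$ for $n\ge4$. The algorithms allow self-loops and take $n$ as part of the input. The hardness results hold for each fixed $n$ and without self-loops.
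\end{abstract}

\section{Introduction}

When indivisible tasks are shared among a group, some envy is usually unavoidable. The standard remedy is to tolerate envy that disappears when the envious agent is relieved of a single task. Asking this for some task of hers gives envy-freeness up to one item (EF1). Asking it for each of her tasks, including those that cost her nothing, gives the stronger condition EFX$_0$.

Often a task concerns only two agents, as when two towns maintain the road between them. Following Christodoulou et al.~\cite{CFKS}, we can then draw the agents as vertices and the tasks as edges. An \emph{orientation} hands each edge to one of its endpoints. A fair orientation need not exist, and the basic computational problem is to decide whether one does.

For chores, Hsu and King~\cite{HK} solved this problem in polynomial time on graphs without parallel edges, for both EF1 and EFX$_0$. They also showed that parallel edges make it NP-complete, even for additive costs that are \emph{symmetric}, meaning that both endpoints of an edge assign it the same cost. They give two reductions. The first uses two agents and self-loops, and covers both fairness notions. The second uses three agents and no self-loops, and covers only EF1.

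One would expect a problem that is hard for three agents to remain hard for four. However, the usual padding argument is not available here. An agent who receives two costly chores envies anyone who receives none of the edges incident to her, so adding an isolated agent can destroy every solution. This leads to our question:
\begin{quote}
\emph{Does the hardness of symmetric multigraphs persist for more agents? If not, how much must neighbours disagree about their shared chores for it to return?}
\end{quote}

\subsection{Our Contribution}

We answer both parts for additive costs. The \emph{asymmetry} of an instance is the least $\rho\ge1$ such that the two costs of every edge are within a factor $\rho$ of each other. Symmetric instances have asymmetry $1$. Let $n$ be the number of agents and define
\[
\tau_3=\frac{1+\sqrt5}{2},\qquad \tau_n=\frac{n-3+\sqrt{(n-1)^2+8}}{2}\quad(n\ge4).
\]
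Thus $\tau_3\approx1.618$, $\tau_4\approx2.562$, $\tau_5\approx3.449$ and $\tau_6\approx 4.372$. We prove the following.
\begin{enumerate}
\item For $n\ge4$ and asymmetry at most $n-2$, an EF1 orientation can be found in polynomial time whenever one exists (Theorem~\ref{thm:ef1}).
\item For $n\ge3$ and asymmetry at most $\tau_n$, an EFX$_0$ orientation can be found in polynomial time whenever one exists (Theorem~\ref{thm:efx}).
\item Both bounds are exact. For each fixed $n\ge3$, allowing asymmetry up to any $\rho>n-2$ makes the EF1 problem NP-complete, and allowing asymmetry up to any $\rho>\tau_n$ makes the EFX$_0$ problem NP-complete, even without self-loops (Theorem~\ref{thm:hard}).
\item If $n$ is part of the input, then for every fixed $\varepsilon>0$ both problems are strongly NP-complete on instances of asymmetry at most $n-2+\varepsilon$ (Theorem~\ref{thm:strong}).
\end{enumerate}

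Together with~\cite{HK}, this classifies both problems for every number of agents and every bound on the asymmetry. The symmetric hardness results of~\cite{HK} turn out to be the only ones possible: unless $\mathrm P=\mathrm{NP}$, they extend neither to four agents for EF1 nor to three agents for EFX$_0$. Moreover, the EFX$_0$ problem is solvable in polynomial time on \emph{all} symmetric multigraphs without self-loops (Corollary~\ref{cor:sym}), so their second reduction can have no EFX$_0$ counterpart. Our results also separate the two notions. For each $n\ge 3$ and $n-2<\rho\le\tau_n$, the stronger notion EFX$_0$ is tractable while EF1 is NP-complete.

\subsection{Related Work}

Orientations of chores were first studied by Zhou et al.~\cite{ZWLL}. The polynomial-time algorithm for EFX$_0$ on graphs is due to Hsu and King~\cite{HK}, and one also appears in a later version of~\cite{LLWWZ}. Sun et al.~\cite{SWL} also show that EF1 orientations of chores can be found efficiently on simple graphs and that the problem is NP-complete on multigraphs. The multigraph reductions in~\cite{HK,SWL} start from \textsc{Partition}, so they give only weak NP-hardness. We know of no earlier work relating the complexity of these problems to the asymmetry.

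We use three ideas from~\cite{HK}. The first is to treat the case in which nobody has two significant chores by \textsc{2SAT}. The second is to use a negligible chore to turn EFX$_0$ into envy-freeness. The third is to use a pair of large parallel edges that the endpoints must split.

Goods behave differently. EF1 orientations of goods always exist~\cite{DEGK}. Deciding whether an EFX orientation of goods exists is NP-complete on simple graphs~\cite{CFKS}, on symmetric multigraphs with a constant number of agents~\cite{ADKMR}, and on bivalued symmetric multigraphs~\cite{Hsu}. Finer classifications for goods are given in~\cite{BGRS,KNPSV}.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:burden} develops the structure common to both fairness notions. The algorithms for EF1 and EFX$_0$ are in Sections~\ref{sec:ef1} and~\ref{sec:efx}, and the matching hardness results are in Section~\ref{sec:hard}. Section~\ref{sec:sym} treats symmetric instances and instances of bounded asymmetry. Section~\ref{sec:conc} concludes.

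\section{Preliminaries}\label{sec:prelim}

\subsection{The Fair Orientation Problem}

An instance consists of a multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, possibly with self-loops, and a rational cost $c_i(e)\ge0$ for each vertex $i$ and edge $e$. We require $c_i(e)=0$ unless $i$ is an endpoint of $e$. Costs are additive throughout, so $c_i(A)=\sum_{e\in A}c_i(e)$. In the notation of~\cite{HK}, $u_i=-c_i$. We write $E_{ij}$ for the set of edges between distinct vertices $i$ and $j$, and $A-e$ for $A\setminus\{e\}$. Running times count arithmetic operations and comparisons.

An \emph{orientation} $\pi=(\pi_i)_{i\in V}$ is a partition of $E$ in which every edge of $\pi_i$ is incident to $i$. We say that $i$ \emph{receives} the edges of $\pi_i$.

\begin{definition}[EF1 and EFX$_0$]
The \emph{residual cost} of a vertex $i$ is $r_i=0$ if $\pi_i=\emptyset$, and otherwise
\[
r_i=\min_{e\in\pi_i}c_i(\pi_i-e)\ \text{ for EF1},\qquad r_i=\max_{e\in\pi_i}c_i(\pi_i-e)\ \text{ for EFX}_0.
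\]
The orientation is \emph{EF1} (resp.\ \emph{EFX$_0$}) if $r_i\le c_i(\pi_j)$ for all distinct $i,j$.
\end{definition}

We write \emph{fair} in statements that apply to either notion, with the corresponding residual cost. Under either notion, replacing an edge of $\pi_i$ by one that costs $i$ no more does not increase $r_i$. Fairness can be tested in $O(n+m)$ time: a vertex with $r_i>0$ must be adjacent to all other vertices, and the values $c_i(\pi_j)$ are obtained by scanning the edges at $i$. In particular, both existence problems are in NP.

\begin{definition}[Asymmetry]
The \emph{asymmetry} of an instance is the least $\rho\ge1$ such that $c_i(e)\le\rho\,c_j(e)$ for all distinct $i,j$ and all $e\in E_{ij}$. It is infinite if no such $\rho$ exists.
\end{definition}

All instances in this paper have finite asymmetry. Hence every edge is either a \emph{dummy} edge, with cost zero to all agents, or a \emph{costly} edge, with positive cost to each endpoint. These are the objective instances of~\cite{HK}. Dummy edges affect neither side of the EF1 condition, so \emph{when working with EF1 we delete them at the outset} and orient them arbitrarily at the end. A \emph{cheaper endpoint} of an edge is an endpoint whose cost for it is smallest.

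The number $\tau_3$ satisfies $\tau_3^2=\tau_3+1$. For $n\ge4$, the number $\tau_n$ is the positive root of $x^2-(n-3)x-n$, which is equivalent to
\begin{equation}\label{eq:tau}
\frac{2}{\tau_n+1}+\frac{n-2}{\tau_n+2}=1 .
\end{equation}
This polynomial is negative at $n-2$ and positive at $n-1$. Thus $n-2<\tau_n<n-1$ for all $n\ge3$. As a non-integer root of a monic integer polynomial, $\tau_n$ is irrational.

\subsection{Related Decision Problems}

We use the fact that \textsc{2SAT} can be solved in linear time~\cite{APT}. Our reductions start from the following problem.

\begin{definition}[\textsc{Graph-Balancing}]
The input is a multigraph $H$ without self-loops, positive integer edge weights $w$, and a positive integer $T$. The question is whether $H$ has an orientation in which every vertex receives total weight at most $T$.
\end{definition}

This problem is NP-complete when $H$ has two vertices, since it then contains \textsc{Partition}~\cite{Karp}. It is also NP-complete when $H$ is a simple graph and all weights lie in $\{1,2\}$~\cite{AJMOZ}.

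\section{Burdened Agents}\label{sec:burden}

Call a vertex $i$ \emph{burdened} in an orientation if $r_i>0$. Under either notion, a vertex is unburdened exactly when it receives at most one edge or receives only dummy edges. For EF1, this uses our convention of deleting dummy edges.

\begin{proposition}\label{prop:three}
Let $\pi$ be a fair orientation.
\begin{enumerate}
\item If $i$ is burdened, then every $j\ne i$ receives a costly edge of $E_{ij}$.
\item The number of burdened vertices is $0$, $1$ or $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1): We have $c_i(\pi_j)\ge r_i>0$, and only the edges of $E_{ij}$ contribute to $c_i(\pi_j)$.

(2): If $i$ and $i'$ are distinct and burdened, then by (1) every other vertex $j$ receives a costly edge of $E_{ij}$ and a costly edge of $E_{i'j}$. So $j$ is burdened.
\end{proof}

The first two possibilities are easy to handle.

\begin{lemma}\label{lem:few}
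There is an $O(n+m)$-time algorithm \textsc{FindFewBurdened} that outputs either a fair orientation or \texttt{false}. It outputs a fair orientation whenever there is one with at most one burdened vertex.
\end{lemma}
\begin{proof}
We first look for an orientation with no burdened vertex, which is automatically fair. For each edge $e$ and endpoint $i$, let the literal $\ell_{e,i}$ state that $i$ receives $e$. The two literals of an edge with distinct endpoints are negations of each other, and the literal of a self-loop is forced by a unit clause. For each vertex $i$, introduce a variable $d_i$ and add $\ell_{e,i}\Rightarrow d_i$ for every dummy edge $e$ at $i$. Then require that at most one of the following is true: $d_i$, and the literals $\ell_{e,i}$ of the costly edges at $i$. These constraints are satisfiable exactly when some orientation has no burdened vertex.

To express that at most one of $\ell_1,\dots,\ell_q$ is true, we use the sequential encoding~\cite{Sinz}. It has new variables $x_1,\dots,x_{q}$ and the clauses $\ell_k\Rightarrow x_k$, $x_k\Rightarrow x_{k+1}$ and $x_k\Rightarrow\neg\ell_{k+1}$. The result is a \textsc{2SAT} instance of size $O(n+m)$.

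Next, suppose that $h$ is the only burdened vertex of a fair orientation $\pi$. Each $j\ne h$ receives a costly edge of $E_{hj}$ and, being unburdened, nothing else. So every edge is incident to $h$, which leaves at most two choices for $h$. Give each $j\neq h$ an edge of $E_{hj}$ with the largest cost to $h$, and give $h$ all remaining edges. Compared with $\pi$, this does not increase $r_h$ and does not decrease any $c_h(\pi_j)$, and all other vertices remain unburdened. So the new orientation is fair. The algorithm builds and tests it for each choice of $h$.
\end{proof}

It remains to understand fair orientations in which everyone is burdened. By Proposition~\ref{prop:three}(1), they can exist only if $m\ge n(n-1)$. Fix an orientation $\pi$ and a number $\lambda$ that is at least the asymmetry. Define the \emph{slack} of an edge $e\in\pi_i$ by
\[
s(e)=\lambda c_i(e)-\sum_{j\ne i}c_j(e).
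\]
The sum has at most one nonzero term, so $s(e)\ge0$. Writing $s(A)=\sum_{e\in A}s(e)$, we have
\begin{equation}\label{eq:slack}
\lambda c_i(A)=s(A)+\sum_{j\ne i}c_j(A)\qquad\text{for all }A\subseteq\pi_i .
\end{equation}

\begin{proposition}\label{prop:count}
Let $\pi$ be a fair orientation in which every vertex is burdened.
\begin{enumerate}
\item If $f\in\pi_i$ and $c_i(\pi_i-f)\le r_i$, then $\lambda r_i\ge s(\pi_i-f)+\sum_{j\notin f}r_j$, where the sum is over the vertices that are not endpoints of $f$.
\item The asymmetry is at least $n-2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1): Apply \eqref{eq:slack} to $A=\pi_i-f$. If $j$ is not an endpoint of $f$, then $c_j(\pi_i-f)=c_j(\pi_i)\ge r_j$.

(2): Let $\lambda$ be the asymmetry. Choose $i$ with $r_i$ smallest and $f\in\pi_i$ with $c_i(\pi_i-f)=r_i$. By (1), $\lambda r_i\ge(n-2)r_i$, and $r_i>0$.
\end{proof}

Thus \textsc{FindFewBurdened} solves both problems in linear time when the asymmetry is less than $n-2$. The next two sections deal with asymmetry $n-2$ and above, where fair orientations in which everyone is burdened do occur.

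\section{EF1 Orientations}\label{sec:ef1}

In this section, $n\ge4$ and the asymmetry is at most $n-2$. We measure slack with $\lambda=n-2$. The proof of Proposition~\ref{prop:count}(2) must then hold with equality, which almost determines the orientation.

\begin{proposition}\label{prop:tight}
Let $\pi$ be an EF1 orientation in which every vertex is burdened, and let $r=\min_j r_j$. Suppose $r_i=r$, and let $f_i\in\pi_i$ satisfy $c_i(\pi_i-f_i)=r$. Then:
\begin{enumerate}
\item $f_i$ joins $i$ to a vertex $k(i)\ne i$, and it is the only edge of $E_{i\,k(i)}$ that $i$ receives.
\item Every edge of $\pi_i-f_i$ joins $i$ to another vertex, and costs strictly less to $i$ than to that vertex.
\item $c_j(\pi_i)=r_j=r$ for every $j\notin\{i,k(i)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $f_i$ were a self-loop, Proposition~\ref{prop:count}(1) would give $(n-2)r\ge(n-1)r$. So $k(i)$ exists, and \eqref{eq:slack} reads
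\[
(n-2)r=s(\pi_i-f_i)+c_{k(i)}(\pi_i-f_i)+\sum_{j\notin\{i,k(i)\}}c_j(\pi_i).
\]
Each of the $n-2$ terms of the sum satisfies $c_j(\pi_i)\ge r_j\ge r$. This proves (3) and shows that the first two terms on the right vanish. Since there are no dummy edges, $c_{k(i)}(\pi_i-f_i)=0$ gives (1). A costly edge of slack zero is not a self-loop, and it costs its other endpoint $n-2\ge2$ times as much as it costs $i$. This gives (2).
\end{proof}

We define $n+1$ candidate orientations. All ties are broken arbitrarily.
\begin{itemize}
\item \emph{The candidate $\pi^*$.} Direct every edge toward a cheaper endpoint. Then, for each pair $i,j$ such that $E_{ij}$ is nonempty and $j$ receives all of it, reverse one edge of $E_{ij}$ with the largest cost to $j$.
\item \emph{The candidate $\pi^h$, for $h\in V$.} Direct every edge not incident to $h$ toward a cheaper endpoint, and let $Q_i$ be the set of these edges received by $i\ne h$. Call $e\in E_{ih}$ \emph{admissible} if $c_i(E_{ih}-e)\ge c_i(Q_i)$. Give each $i\neq h$ one admissible edge of $E_{ih}$ with the largest cost to $h$, and give $h$ all remaining edges. If some $i$ has no admissible edge, discard this candidate.
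\end{itemize}

\begin{lemma}\label{lem:cand}
If there is an EF1 orientation $\pi$ in which every vertex is burdened, then one of the candidates is EF1.
\end{lemma}
\begin{proof}
We use the notation of Proposition~\ref{prop:tight}.

\emph{Case 1: some vertex $h$ has $r_h>r$.} By part (3), every $i$ with $r_i=r$ has $k(i)=h$, and every $j\ne h$ has $r_j=r$. By parts (1) and (2), $Q_i=\pi_i-f_i$ for all $i\ne h$, so $c_i(Q_i)=r$. The edge $f_i$ is admissible because $c_i(E_{ih}-f_i)=c_i(\pi_h)\ge r$. Hence $\pi^h$ is defined.

In $\pi^h$, a vertex $i\ne h$ receives $Q_i$ and one more edge, so its residual cost is at most $r$. For $j\notin\{i,h\}$ we have $c_i(\pi^h_j)=c_i(\pi_j)\ge r$, and admissibility gives $c_i(\pi^h_h)\ge r$. In passing from $\pi$ to $\pi^h$, the vertex $h$ only exchanges edges for parallel edges that cost it no more. So its residual cost does not increase, and its cost for each other bundle does not decrease. Thus $\pi^h$ is EF1.

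\emph{Case 2: $r_i=r$ for all $i$.} By parts (1) and (2), there are no self-loops. We compare $\pi^*$ with $\pi$ on each set $E_{ij}$. Recall that in $\pi$ both $i$ and $j$ receive an edge of $E_{ij}$.

If $E_{ij}$ contains neither $f_i$ nor $f_j$, then $\pi$ directs all of its edges toward their strictly cheaper endpoints. So $\pi^*$ agrees with $\pi$ on $E_{ij}$.

Suppose $E_{ij}$ contains $f_i$ but not $f_j$. Then $j$ receives every $e\in E_{ij}-f_i$. Parts (2) and (3) applied to $j$, followed by fairness for $j$, give
\[
c_j(e)<c_i(e)\le c_i(\pi_j)=r\le c_j(\pi_i)=c_j(f_i).
\]
So the first step in the construction of $\pi^*$ directs all of $E_{ij}-f_i$ toward $j$. If it also directs $f_i$ toward $j$, then the second step reverses $f_i$. Again $\pi^*$ agrees with $\pi$ on $E_{ij}$.

Finally, suppose $E_{ij}$ contains both $f_i$ and $f_j$. By part (1), $E_{ij}=\{f_i,f_j\}$, so $c_j(f_i)\ge r$ and $c_i(f_j)\ge r$. The candidate $\pi^*$ gives one of these edges to each endpoint. Suppose it gives $f_j$ to $i$. Then either $i$ is a cheaper endpoint of $f_j$, and $c_j(f_j)\ge c_i(f_j)\ge r$, or $f_j$ was reversed, and $c_j(f_j)\ge c_j(f_i)\ge r$. In the same way, $c_i(f_i)\ge r$.

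Therefore, in $\pi^*$ every vertex $i$ receives $\pi_i-f_i$ and one more edge, and every other bundle costs it at least $r$. Thus $\pi^*$ is EF1.
\end{proof}

\begin{theorem}\label{thm:ef1}
There is an $O(n(n+m))$-time algorithm that, given a multigraph of chores with additive costs, $n\ge4$ agents and asymmetry at most $n-2$, finds an EF1 orientation or reports that none exists.
\end{theorem}
\begin{proof}
Run \textsc{FindFewBurdened}. If it fails, build and test the $n+1$ candidates, each in $O(n+m)$ time. Correctness follows from Proposition~\ref{prop:three}(2) and Lemmas~\ref{lem:few} and~\ref{lem:cand}.
\end{proof}

\section{EFX$_0$ Orientations}\label{sec:efx}

In this section, $n\ge3$ and the asymmetry is at most $\tau=\tau_n$. We measure slack with $\lambda=\tau$.

Under EFX$_0$, an agent who receives a negligible chore must be nearly envy-free, whereas other agents may disregard a substantial chore. Equation~\eqref{eq:tau} marks the point at which there is just enough room for two agents of the first kind and $n-2$ of the second. We show that up to this point the total slack is very small, and that this determines the orientation up to eight edges.

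\subsection{Bounding the Slack}

Let $\pi$ be an EFX$_0$ orientation in which every vertex is burdened, and let $\mu_i=\min_{e\in\pi_i}c_i(e)$. Choose $h$ with $\mu_h$ smallest, choose $g\ne h$ with $\mu_g$ smallest, and put $\mu=\mu_g$.

\begin{lemma}\label{lem:slack}
We have $\mu>0$, and there is a set $F$ of at most two edges such that
\[
s(E\setminus F)\le(8-|F|)(\tau-1)\mu .
\]
\end{lemma}
\begin{proof}
Let $R=\sum_j r_j$. Since $c_i(\pi_i)=r_i+\mu_i$, equation \eqref{eq:slack} and fairness give $\tau(r_i+\mu_i)\ge s(\pi_i)+R-r_i$. In particular,
\begin{equation}\label{eq:A}
(\tau+1)r_i\ge R+s(\pi_i)-\tau\mu\qquad\text{for } i\in\{g,h\}.
\end{equation}
For any distinct $i$ and $k$, Proposition~\ref{prop:three}(1) lets us fix an edge $f_{ik}\in\pi_i\cap E_{ik}$. Under EFX$_0$, every edge of $\pi_i$ satisfies the hypothesis of Proposition~\ref{prop:count}(1). Hence
\begin{equation}\label{eq:B}
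(\tau+1)r_i+r_k\ge R+s(\pi_i-f_{ik}).
\end{equation}

\emph{Case $n=3$.} Let $z$ be the third vertex and $F=\{f_{zh}\}$. Inequality \eqref{eq:B} with $i=z$ and $k=h$ says that $\tau r_z\ge r_g+s(\pi_z-f_{zh})$. Since $1+1/\tau=\tau$, we obtain
\[
R\ge\tau r_g+r_h+s(\pi_z-f_{zh})/\tau .
\]
Multiply by $\tau+1=\tau^2$ and apply \eqref{eq:A}. The terms in $R$ cancel, leaving
\[
\tau s(\pi_g)+s(\pi_h)+\tau s(\pi_z-f_{zh})\le\tau(\tau+1)\mu .
\]
So $s(E\setminus F)\le(2\tau+1)\mu\le7(\tau-1)\mu$, because $\tau\ge8/5$.

\emph{Case $n\ge4$.} Let $U=V\setminus\{g,h\}$, let $\sigma$ be a cyclic permutation of $U$, and let $F_\sigma=\{f_{i\sigma(i)}:i\in U\}$. As $|U|\ge2$, the permutation has no fixed point. Summing \eqref{eq:B} over $i\in U$ with $k=\sigma(i)$ gives
\[
(\tau+2)\sum_{i\in U}r_i\ge(n-2)R+\sum_{i\in U}s(\pi_i-f_{i\sigma(i)}).
\]
Combining this with \eqref{eq:A} and using that slack is nonnegative, we get
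\[
R=r_g+r_h+\sum_{i\in U}r_i\ \ge\ \Bigl(\frac2{\tau+1}+\frac{n-2}{\tau+2}\Bigr)R+\frac{s(E\setminus F_\sigma)}{\tau+2}-\frac{2\tau\mu}{\tau+1}.
\]
By \eqref{eq:tau}, the terms in $R$ cancel, so
\begin{equation}\label{eq:C}
s(E\setminus F_\sigma)\le\frac{2\tau(\tau+2)}{\tau+1}\,\mu .
\end{equation}
If $n=4$, take $F=F_\sigma$, which has two edges. Since $\tau>2$, we have $2\tau^2-2\tau-3\ge0$, so the right side of \eqref{eq:C} is at most $6(\tau-1)\mu$.

If $n\ge5$, then $\tau>3$ and $\tau^2-2\tau-2\ge0$, so the right side of \eqref{eq:C} is at most $4(\tau-1)\mu$. Moreover, $|U|\ge3$ implies that $F_\sigma$ and $F_{\sigma^{-1}}$ are disjoint. Adding \eqref{eq:C} for $\sigma$ and $\sigma^{-1}$ gives $s(E)\le8(\tau-1)\mu$, and we take $F=\emptyset$.

In every case, $F$ is disjoint from $\pi_h$. The burdened vertex $h$ receives a costly edge. Its slack is nonzero because costs are rational and $\tau$ is irrational. Hence $s(E\setminus F)>0$, which forces $\mu>0$.
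\end{proof}

\subsection{\textsc{FindEFXMultigraph} (Algorithm~\ref{alg:efx})}

Let $\bar c(e)=\max_i c_i(e)$, and list the edges as $e_1,\dots,e_m$ in non-increasing order of $\bar c$. Suppose $v\in V$ and $0\le p\le m$ are such that $e_{p+1},\dots,e_m$ are all incident to $v$. The \emph{base orientation} $\beta(v,p)$ directs each of $e_1,\dots,e_p$ toward a cheaper endpoint, with ties broken arbitrarily, and directs the other edges toward $v$.

\begin{algorithm}[ht]
\caption{\textsc{FindEFXMultigraph}}\label{alg:efx}
\begin{algorithmic}[1]
\If{\textsc{FindFewBurdened} outputs an orientation} \Return it \EndIf
\If{$m<n(n-1)$} \Return \texttt{false} \EndIf
\For{each $v$ and $p$ for which $\beta(v,p)$ is defined}
  \For{each $X\subseteq\{e_1,\dots,e_p\}$ with $|X|\le8$}
    \If{reversing $X$ in $\beta(v,p)$ gives an EFX$_0$ orientation} \Return it \EndIf
  \EndFor
\EndFor
\State \Return \texttt{false}
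\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:base}
Let $\pi$, $h$ and $\mu$ be as in Lemma~\ref{lem:slack}, and let $p$ be the number of edges with $\bar c(e)\ge\mu$.
\begin{enumerate}
\item $\beta(h,p)$ is defined, and it differs from $\pi$ on at most eight edges, all among $e_1,\dots,e_p$.
\item If the asymmetry is at most $\rho<\tau$, then $p\le2+8\rho(\tau-1)/(\tau-\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): Every edge received by a vertex $i\ne h$ costs $i$ at least $\mu$. So $h$ receives $e_{p+1},\dots,e_m$. Hence $\beta(h,p)$ is defined and agrees with $\pi$ on these edges.

Suppose the two orientations differ on an edge $e\in E_{ij}$, with $e\in\pi_i$. Then $j$ is a cheaper endpoint of $e$, so $c_i(e)=\bar c(e)\ge\mu$ and
\[
s(e)=\tau c_i(e)-c_j(e)\ge(\tau-1)\mu .
\]
By Lemma~\ref{lem:slack}, at most $8-|F|$ such edges lie outside $F$.

(2): If $e\in\pi_i$ and $\bar c(e)\ge\mu$, then $c_i(e)\ge\bar c(e)/\rho$. So $s(e)\ge(\tau/\rho-1)\bar c(e)\ge(\tau-\rho)\mu/\rho$. By Lemma~\ref{lem:slack}, at most $8\rho(\tau-1)/(\tau-\rho)$ such edges lie outside $F$.
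\end{proof}

\begin{theorem}\label{thm:efx}
There is an $O(n+nm^{10})$-time algorithm that, given a multigraph of chores with additive costs, $n\ge3$ agents and asymmetry at most $\tau_n$, finds an EFX$_0$ orientation or reports that none exists. For fixed $n\ge 3$ and fixed $\rho<\tau_n$, instances of asymmetry at most $\rho$ can be solved in linear time.
\end{theorem}
\begin{proof}
Every orientation returned by Algorithm~\ref{alg:efx} is EFX$_0$. Suppose an EFX$_0$ orientation exists but the first line finds none. By Proposition~\ref{prop:three} and Lemma~\ref{lem:few}, every vertex is burdened in that orientation and $m\ge n(n-1)$. By Lemma~\ref{lem:base}(1), it is among the orientations enumerated by the loops. There are $O(nm^9)$ of these, and each is built and tested in $O(m)$ time.

For fixed $n$ and $\rho<\tau_n$, Lemma~\ref{lem:base}(2) allows us to bound $p$ by a constant. Only a constant number of the largest edges then need to be identified, and only a constant number of orientations are tested.
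\end{proof}

\section{Hardness Above the Thresholds}\label{sec:hard}

All of our hardness results come from one construction. Let $(H,w,T)$ be an instance of \textsc{Graph-Balancing} with vertex set $S$, where $t=|S|\ge2$. Let $W$ be the total weight, and assume $T\le W$, since otherwise the answer is yes. The construction has three parameters: an integer $n>t$, and rationals $y\ge1$ and $0<\delta\le1$. For EF1 we always take $y=1$.

Let $V\supset S$ be a set of $n$ vertices and fix $z\in V\setminus S$. Put $y_i=y$ for $i\in S$ and $y_i=1$ for $i\notin S$. Let
\[
Y_i=\sum_{j\ne i}y_j,\qquad \eta=\frac{\delta}{W+t+1}.
\]
Each vertex gets a \emph{budget} $B_i$ as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $i\in S$ & $i\notin S$\\ \hline
EF1 & $n-2+\eta T$ & $n-2$\\
EFX$_0$ & $Y_i+\eta T$ & $Y_i-\min_{j\ne i}y_j$
\end{tabular}
\end{center}
The multigraph $G$ has the following edges.
\begin{itemize}
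\item For each ordered pair $(i,j)$ of distinct vertices, there is a \emph{large} edge $e_{ij}\in E_{ij}$ with $c_i(e_{ij})=y_j$ and $c_j(e_{ij})=B_j$.
\item Each edge $e$ of $H$ is an edge of $G$, with cost $\eta w(e)$ to both endpoints.
\item For EFX$_0$ only, each $i\in S$ is joined to $z$ by a \emph{pin} $p_i$, with cost $\eta$ to both endpoints.
\end{itemize}

There are no self-loops or dummy edges. The edges that are not large have total cost at most $\eta(W+t)<1$ to any vertex. Since $n\ge3$, we have $B_i\ge y_j$ for all $j\ne i$. Since $t\ge2$, it follows that $B_i\ge y_i$ as well. We record two consequences. First, each of the two large edges between $i$ and $j$ costs $i$ at least $y_j\geq 1$ and at most $B_i$. Second, the asymmetry of the instance is $\max_iB_i/y_i$.

\begin{lemma}\label{lem:split}
In every fair orientation of $G$, the two large edges between any two vertices are received by different endpoints.
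\end{lemma}
\begin{proof}
Call a vertex \emph{full} if it receives at least two large edges. A full vertex $i$ has $r_i\ge1$, so every $j\ne i$ must receive a large edge of $E_{ij}$. It therefore suffices to show that all vertices are full.

There are $n(n-1)>n$ large edges, so some vertex $i$ is full. Let $j$ and $k$ be two other vertices. Each receives a large edge incident to $i$, so the one that receives $e_{jk}$ is full. Now there are two full vertices. Every remaining vertex receives a large edge from each of them, and so it is full.
\end{proof}

\begin{lemma}\label{lem:red}
$G$ has a fair orientation if and only if $(H,w,T)$ is a yes-instance.
\end{lemma}
\begin{proof}
Given an orientation, let $L_i$ be the total weight of the edges of $H$ that $i\in S$ receives.

Suppose $H$ has an orientation with $L_i\le T$ for all $i\in S$. Extend it by giving each $e_{ij}$ and each $p_i$ to $i$. Then $c_i(\pi_j)\ge c_i(e_{ji})=B_i$ for all $j\ne i$. A vertex $i\notin S$ receives only large edges, one of cost $y_j$ for each $j\neq i$, so $r_i=B_i$. A vertex $i\in S$ has $r_i=n-2+\eta L_i$ for EF1, because its most costly edge is large. It has $r_i=Y_i+\eta L_i$ for EFX$_0$, because its pin is a cheapest edge. In both cases $r_i\le B_i$, so the orientation is fair.

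Conversely, let $\pi$ be fair. By Lemma~\ref{lem:split}, each vertex receives exactly one of the two large edges that it shares with each other vertex. For EF1, every $i\in S$ then satisfies
\[
n-2+\eta L_i\le r_i\le c_i(\pi_z)\le B_i=n-2+\eta T .
\]
For EFX$_0$, suppose first that $z$ receives a pin $p_i$. Then
\[
r_z\ge c_z(\pi_z-p_i)\ge Y_z>B_z\ge c_z(\pi_i),
\]
a contradiction. So every $i\in S$ receives its pin, and
\[
Y_i+\eta L_i\le c_i(\pi_i-p_i)\le r_i\le c_i(\pi_z)\le B_i=Y_i+\eta T .
\]
In both cases $L_i\le T$ for all $i\in S$.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $n\ge3$ and a real number $\rho$. Consider multigraphs of chores with additive costs, exactly $n$ agents and asymmetry at most $\rho$.
\begin{enumerate}
\item If $\rho>n-2$, deciding whether an EF1 orientation exists is NP-complete.
\item If $\rho>\tau_n$, deciding whether an EFX$_0$ orientation exists is NP-complete.
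\end{enumerate}
Both statements hold even without self-loops and dummy edges.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:red} with $t=2$. It remains to choose constants $y$ and $\delta$, depending only on $n$ and $\rho$, that make the asymmetry at most $\rho$. Note that $\eta T<\delta$.

(1): The asymmetry is $n-2+\eta T$, so any rational $\delta\in(0,1]$ with $\delta\le\rho-(n-2)$ works.

(2): For $i\in S$, we have $B_i/y_i\le a(y)+\delta$, where $a(y)=1+(n-2)/y$. For $i\notin S$, we have $B_i/y_i=b(y)$, where $b(y)=y$ if $n=3$ and $b(y)=2y+n-4$ if $n\ge4$.

Let $y^*=\tau_3$ if $n=3$, and let $y^*=(\tau_n-n+4)/2$ if $n\ge4$. Then $y^*>1$ and $b(y^*)=\tau_n$. We also have $a(y^*)=\tau_n$. For $n=3$, this is the identity $1+1/\tau_3=\tau_3$. For $n\ge4$, it is the identity $(\tau_n-1)(\tau_n-n+4)=2(n-2)$, which rearranges to $\tau_n^2-(n-3)\tau_n-n=0$. By continuity, there is a rational $y>1$ with $a(y)<\rho$ and $b(y)<\rho$. Choose a rational $\delta\in(0,1]$ with $\delta\le\rho-a(y)$.
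\end{proof}

When $n$ is part of the input, we can let $H$ have many vertices. Since $\tau_n-(n-2)$ tends to $0$, one statement covers both notions.

\begin{theorem}\label{thm:strong}
Fix $\varepsilon>0$, and let the number $n$ of agents be part of the input. Deciding whether a multigraph of chores with additive costs and asymmetry at most $n-2+\varepsilon$ has an EF1 (resp.\ EFX$_0$) orientation is strongly NP-complete, even without self-loops and dummy edges.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon\le1$ is rational. Let $H$ be a simple graph with weights in $\{1,2\}$, and take $\delta=\varepsilon$. For EF1, take $n=t+1$. The asymmetry is $n-2+\eta T<n-2+\varepsilon$.

For EFX$_0$, let $q=\lceil2t/\varepsilon\rceil$, $n=t+q+1$ and $y=(q+2)/q$. For $i\notin S$,
\[
B_i/y_i=ty+q-1=n-2+2t/q\le n-2+\varepsilon .
\]
For $i\in S$,
\[
B_i/y_i\le\frac{(t-1)y+q+2}{y}=t-1+q=n-2 .
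\]
In both constructions, clearing denominators gives integer costs that are bounded by a polynomial in the size of $H$. The theorem follows from Lemma~\ref{lem:red}.
\end{proof}

\section{On the Symmetric and Bounded Cases}\label{sec:sym}

We now return to symmetric instances. Hsu and King~\cite{HK} proved that, for these, both problems are NP-complete with two agents and self-loops, and that the EF1 problem is NP-complete with three agents and no self-loops. The following corollary complements their results.

\begin{corollary}\label{cor:sym}
For symmetric multigraphs of chores with additive costs, the following hold.
\begin{enumerate}
\item The EF1 problem is solvable in linear time if $n\ge4$.
\item The EFX$_0$ problem is solvable in linear time if $n\ge3$.
\item Without self-loops, the EFX$_0$ problem is solvable in polynomial time for every $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
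If $n\ge4$, the asymmetry is $1<n-2$, so Propositions~\ref{prop:three} and~\ref{prop:count} and Lemma~\ref{lem:few} solve both problems in linear time. For EFX$_0$ with $n=3$, apply Theorem~\ref{thm:efx} with $\rho=1<\tau_3$.

For (3), only $n=2$ remains. The two agents then have identical costs, and the usual greedy rule applies. Take the edges in non-increasing order of cost, and give each to an agent whose current total is smallest. The last edge an agent receives is a cheapest one in her bundle, and without it her total is at most that of the other agent. So an EFX$_0$ orientation always exists.
\end{proof}

Our results also show that the strong NP-hardness in Theorem~\ref{thm:strong} requires unbounded asymmetry, unless $\mathrm P=\mathrm{NP}$.

\begin{corollary}
For every fixed $\rho$, both problems are solvable in pseudo-polynomial time on multigraphs with additive integer costs and asymmetry at most $\rho$, with $n$ part of the input.
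\end{corollary}
\begin{proof}
If $n>\rho+2$, use \textsc{FindFewBurdened}. Otherwise $n$ is bounded by a constant, and we use dynamic programming over the edges. A state records all values $c_i(\pi_j)$ and, for each $i$, the largest (EF1) or smallest (EFX$_0$) cost of an edge received so far, if any. The state determines whether the orientation is fair. There are at most $(C+2)^{n^2+n}$ states, where $C$ is the sum of all costs.
\end{proof}

\section{Conclusion}\label{sec:conc}

For multigraphs of chores with additive costs, we located the exact amount of asymmetry beyond which fair orientation becomes NP-complete. It is $n-2$ for EF1 with $n\ge4$ agents, and $\tau_n$ for EFX$_0$ with $n\ge3$ agents. The exponent in Theorem~\ref{thm:efx} is surely not optimal, and we leave open whether near-linear time is possible all the way up to $\tau_n$. We also leave open how far above $\tau_n$ the asymmetry must be for the EFX$_0$ problem to become strongly NP-hard.

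\end{document}
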